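\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\cK}{\mathcal K}
\newcommand{\Ifull}{I_{\mathrm{full}}}
\newcommand{\Iclock}{I_{\mathrm{clock}}}

\title{Sharing Monte Carlo Draws across Potential Outcome Tables:
Width and Computing Time of Exact Confidence Intervals
in Stratified Experiments with Binary Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stratified experiment with binary outcomes, an exact confidence interval for the average treatment effect (ATE) can be found by applying a Monte Carlo permutation test to every potential outcome table that fits the data.
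Coverage holds for any number $R$ of draws.
We determine how large $R$ must be for the interval to be short.
Suppose that $n$ subjects form $K$ strata of sizes $n_k$, that the treated fractions are bounded away from $0$ and $1$, and that the estimated ATE is bounded away from $\pm1$.
Let $\kappa=(\sum_k\sqrt{n_k})^2/n$, which is $K$ for equal strata.
If one set of random allocations is reused for all tables and every stratum has $o(n)$ subjects, the Monte Carlo interval is asymptotically as short as the full-randomization interval if and only if $R/\kappa\to\infty$.
When $\kappa/R$ is large, its width has order $\sqrt{\kappa/(Rn)}$, and no scheme that simulates the strata separately improves that order.
We then give a scheme in which the strata share one Gaussian random walk.
Its interval is valid in finite samples and can be computed in time polynomial in $n$ and $R$ for any number of strata.
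If $K\log^2 n=o(\sqrt n)$, it is asymptotically as short as the full-randomization interval, however slowly $R\to\infty$.
\end{abstract}

\section{Introduction}

A stratified binary experiment divides $n$ subjects into $K$ strata, treats a fixed number of randomly chosen subjects in each, and records a success or failure for everyone.
The randomization alone justifies confidence intervals for the average treatment effect (ATE).
The randomization distributions behind those intervals are usually simulated.
This paper shows that, when there are many strata, the way the simulation is organized affects both the order of the interval's width and the time needed to find it.

\subsection{Permutation tests and average treatment effects}

A value of the ATE does not determine the distribution of the data.
\citet{rigdon_binary_2015} therefore test each table of potential outcomes that is compatible with the data, and report the ATEs of the tables that survive.
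\citet{li_binary_2016} and \citet{aronow25} reduce the number of tests for one stratum.
\citet{zhang26} and \citet{wilson26} give fast methods for matched pairs, and \citet{sudijono26} show that a single test suffices for the hypothesis of zero ATE in three balanced designs.
\citet{freidling26} obtains conservative intervals for stratified experiments from concentration inequalities.

\citet{chiba17} and \citet{lss25} extend the table-by-table approach to general stratified designs.
\citet{lss25} find that this \emph{stratified permutation test} (SPT) generally gives the shortest of the valid intervals they compare, but that its cost grows exponentially in $K$.
They describe an apparent trade-off between statistical and computational efficiency and ask for a tractable version of SPT.

\subsection{Monte Carlo tests with many nuisance parameters}

To save time, \citet{lss25} use $R$ random allocations in place of the full randomization distribution, with $R=100$ in their examples, and point out that the same allocations can serve for all tables.
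This preserves coverage for every $R$ \citep{dwass57,glazerStark}.
It is an instance of the maximized Monte Carlo test of \citet{dufour06}.

For a simple null hypothesis, the effect of $R$ on power is well understood \citep{jockel86,cha26}.
For one stratum, \citet{aronow25} take $R$ logarithmic in $n$.
With many strata there is a further difficulty: a value of the ATE survives if \emph{any} of exponentially many tables is accepted, so the search can select a table that happens to suit the draws.
Similar overfitting occurs in projection pursuit \citep{bickel18} and in permutation-based multiple testing \citep{koning}.
We know of no earlier result that determines how many draws a maximized Monte Carlo test needs as its nuisance dimension grows.

We make three contributions.
In the first two, treated fractions are bounded away from $0$ and $1$ and the estimated ATE is bounded away from $\pm1$.
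\begin{enumerate}[i.]
\item We find the threshold for SPT.
Let $\kappa=(\sum_k\sqrt{n_k})^2/n$, where $n_k$ is the size of stratum $k$.
If every stratum has $o(n)$ subjects, reusing $R$ allocations is asymptotically costless exactly when $R/\kappa\to\infty$.
When $\kappa/R$ is large, the width has order $\sqrt{\kappa/(Rn)}$ rather than $1/\sqrt n$.
The lower bound on this order holds for every scheme that simulates the strata separately, including antithetic and Latin hypercube sampling.
\item We give a different way to share draws among tables.
It yields a finite-sample valid interval in time polynomial in $n$ and $R$, for any $K$.
If $K\log^2n=o(\sqrt n)$, that interval matches full-randomization SPT asymptotically with a number of draws that need not keep pace with $K$.
\item We show that the combined permutation test of \citet{lss25}, for a fixed number of balanced strata and a fixed $R$, gives intervals that shrink to a point only if $R$ is exponentially large in $K$.
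\end{enumerate}
The main proofs are in the appendices.

\section{Notation}

We largely follow \citet{lss25}.
Stratum $k$ has $n_k$ subjects, of whom $m_k$ are treated, where $0<m_k<n_k$.
The treated sets are simple random samples, independent across strata.
Put $\pi_k:=m_k/n_k$.
A \emph{stratum table} $\bv_k=(v_{k11},v_{k10},v_{k01},v_{k00})$ counts the subjects with each pair $(y(1),y(0))$ of potential outcomes, and a \emph{table} is $\bv=(\bv_k)_{k=1}^K$.
A table is \emph{compatible} with the data if it arises from some way of filling in the $n$ unobserved potential outcomes.

It is convenient to work with totals.
Let $n_{kaw}$ be the number of subjects in stratum $k$ with treatment $a$ and observed response $w$, and define
\[
d_k(\bv_k):=v_{k10}-v_{k01},\qquad
\hat d_k:=\frac{n_{k11}}{\pi_k}-\frac{n_{k01}}{1-\pi_k}.
\]
With $d(\bv):=\sum_kd_k(\bv_k)$ and $\hat d:=\sum_k\hat d_k$, the ATE is $d(\bv)/n$ and its usual estimate is $\hat\tau=\hat d/n$.

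Unpack a stratum table $\bu$ by listing its subjects in the order $11,10,01,00$.
If the random allocation in the stratum is $(W_i)_{i=1}^{n_k}$, the error in estimating $d_k(\bu)$ is
\begin{equation}\label{eq:error}
e_k(\bu)=\sum_{i=1}^{n_k}(W_i-\pi_k)\theta_i,\qquad
\theta_i:=\frac{y_i(1)}{\pi_k}+\frac{y_i(0)}{1-\pi_k}.
\end{equation}
It has mean zero and variance
\begin{equation}\label{eq:var}
\sigma_k^2(\bu)=\frac{\pi_k(1-\pi_k)}{n_k-1}\sum_{i<l}(\theta_i-\theta_l)^2.
\end{equation}
Let $e(\bv):=\sum_ke_k(\bv_k)$ and $\sigma^2(\bv):=\sum_k\sigma_k^2(\bv_k)$.

The level $\alpha\in(0,1)$ is fixed.
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $G$ for a standard normal variable, and $z:=\Phi^{-1}(1-\alpha/2)$.
The number of draws satisfies $R+1\ge1/\alpha$, since otherwise no table can be rejected.
Define
\[
j:=\lfloor\alpha(R+1)\rfloor,\qquad
\kappa:=\frac1n\Big(\sum_{k=1}^K\sqrt{n_k}\Big)^2.
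\]
We call $\kappa$ the \emph{effective number of strata}.
It satisfies $n/\max_kn_k\le\kappa\le K$.

We use two conditions, in which $\eta\in(0,1/2]$ is fixed:
\begin{itemize}
\item[(A1)] $\eta\le\pi_k\le1-\eta$ for every $k$;
\item[(A2)] $|\hat\tau|\le1-\eta$.
\end{itemize}
In statements about width, the data are fixed and probabilities refer to the simulation.
Limits are taken along sequences of designs and data sets with $n\to\infty$.
The width of an interval $I$ is $|I|$.

\section{Inferences from the Full Randomization Distribution}

Full-randomization SPT accepts a compatible table $\bv$ if
\[
\PP\{|e(\bv)|\ge|\hat d-d(\bv)|\}>\alpha.
\]
Let $\Ifull$ be the smallest interval containing the ATEs of the accepted tables.
This is our benchmark.
Let $\sigma_*$ be the largest value of $\sigma(\bv)$ among compatible tables with $d(\bv)=\lfloor\hat d\rfloor$, and let $\bv^*$ attain it.

\begin{proposition}\label{prop:full}
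Assume (A1), (A2), and either $\max_kn_k=o(n)$ or $K\log^2n=o(\sqrt n)$.
Then $\sigma_*$ has order $\sqrt n$, and the endpoints of $\Ifull$ are $\hat\tau\pm(z+o(1))\sigma_*/n$.
\end{proposition}

\section{Monte Carlo Inferences in Stratified Experiments}

Monte Carlo SPT uses simulated errors $e^{(1)}(\bv),\ldots,e^{(R)}(\bv)$ and the $P$-value
\begin{equation}\label{eq:p}
\frac{1+\#\{r:|e^{(r)}(\bv)|\ge|\hat d-d(\bv)|\}}{R+1}.
\end{equation}
This exceeds $\alpha$ exactly when the count in the numerator is at least $j$.
Let $I_R$ be the smallest interval containing the ATEs of the compatible tables for which that happens.

For coverage, it is enough that for each fixed $\bv$ the simulated errors are independent copies of $e(\bv)$, independent of the data.
Their joint distribution \emph{across tables} is ours to choose.

\subsection{Simulating the strata separately}

A scheme is \emph{stratumwise} if
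\[
e^{(r)}(\bv)=\sum_{k=1}^Ke_{kr}(\bv_k),
\]
where each $e_{kr}(\bu)$ is distributed as $e_k(\bu)$ and the $K$ arrays $(e_{kr}(\bu))_{r,\bu}$ are independent.
Dependence within an array is unrestricted.
The definition allows any rule for unpacking stratum tables, fresh draws for each stratum table, and any variance reduction applied within strata, whether or not it preserves coverage.

A stratumwise scheme has \emph{independent draws} if, for each $k$, the vectors $(e_{kr}(\bu))_{\bu}$, $r=1,\ldots,R$, are independent and identically distributed.
The \emph{canonical scheme} is the one described by \citet{lss25}: draw $R$ independent allocations and substitute them in \eqref{eq:error} for every table.

\begin{theorem}\label{thm:order}
Assume (A1) and (A2).
For each $\varepsilon>0$ there are positive constants $c$, $C$, and $\rho_0$, depending only on $\alpha$, $\eta$, and $\varepsilon$, with the following properties.
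\begin{enumerate}[(a)]
\item If $\kappa\ge\rho_0R$, then for every stratumwise scheme, with probability at least $1-\varepsilon$, $I_R$ contains both points
$\hat\tau\pm c\sqrt{\kappa/(Rn)}$.
\item For the canonical scheme, with probability at least $1-\varepsilon$, every point of $I_R$ is within
$C\sqrt{(1+\kappa/R)/n}$ of $\hat\tau$.
\end{enumerate}
\end{theorem}

Since $K\le\sum_k\sqrt{n_k}\le\sqrt{Kn}$, it follows that under (A1) and (A2), with $R$ fixed, the canonical interval shrinks to a point in probability if and only if $K=o(n)$.
In particular, it does not shrink for matched pairs or for blocks of bounded size.

Theorem~\ref{thm:order} shows that $R$ proportional to $\kappa$ restores the order $n^{-1/2}$.
The next theorem shows that no fixed multiple of $\kappa$ restores the constant.

\begin{theorem}\label{thm:threshold}
Assume (A1), (A2), and $\max_kn_k=o(n)$.
\begin{enumerate}[(a)]
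\item For the canonical scheme, if $R/\kappa\to\infty$, then $|I_R|/|\Ifull|\to1$ in probability.
\item If $\kappa/R\to\rho\in(0,\infty]$, there is $c=c(\alpha,\eta,\rho)>0$ such that every stratumwise scheme with independent draws has
\[
\PP\{|I_R|\ge(1+c)|\Ifull|\}\to1.
\]
\end{enumerate}
Hence, for the canonical scheme, $|I_R|/|\Ifull|\to1$ in probability if and only if $R/\kappa\to\infty$.
\end{theorem}

The reason for the threshold is as follows.
Whatever the data, each stratum has two compatible tables whose error distributions differ on the scale $\sqrt{n_k}$.
Choosing between them after seeing the draws can shift the simulated errors by about $\sqrt{n_k/R}$.
These shifts add up to $\sqrt{\kappa n/R}$, while the sampling error has order $\sqrt n$.

\subsection{Combining stratumwise Monte Carlo $P$-values}

The combined permutation test (CPT) of \citet{lss25} applies \eqref{eq:p} within each stratum and maximizes over compatible stratum tables with a given $d_k$, obtaining $p_k(d_k)$.
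It rejects $(d_1,\ldots,d_K)$ if $-2\sum_k\log p_k(d_k)\ge\chi^2_{2K}(\alpha)$, the upper $\alpha$ quantile of the chi-square distribution with $2K$ degrees of freedom.
Its dependence on $R$ is more severe, for an elementary reason.

\begin{proposition}\label{prop:cpt}
Suppose $\pi_k=1/2$ for all $k$.
Let $L$ be the largest integer in $\{0,\ldots,K\}$ with $2L\log(R+1)<\chi^2_{2K}(\alpha)$.
For all data and all draws, the CPT interval has width at least $L/K$.
For the canonical scheme with $K$ and $R$ fixed, its width tends to zero in probability as $n\to\infty$ if and only if
\[
R+1\ge\exp\{\chi^2_{2K}(\alpha)/2\}=\exp\{K+O(\sqrt K)\}.
\]
\end{proposition}

\subsection{Simulating the strata on a shared clock}

To avoid the lower bound, the random numbers used in one stratum must be allowed to depend on the tables chosen in the others.
We arrange that tables with the same total variance have nearly the same simulated error.
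The construction borrows two ideas from strong approximation: measuring time by accumulated variance, as in the Skorokhod embedding, and the quantile transform \citep{kmt75}.
Here they are used to couple different null hypotheses.

For a stratum table $\bu$, define
\[
\ell_k(\bu):=\lfloor\sigma_k^2(\bu)\rfloor+1,\qquad
Q_{k,\bu}(g):=\min\{x:\PP(e_k(\bu)\le x)\ge\Phi(g)\}.
\]
Let $\Lambda:=\sum_k\max_{\bu}\ell_k(\bu)$.
Let $X_1,\ldots,X_R$ be independent random walks on the times $0,\ldots,\Lambda$, started at zero, with standard normal steps.
Given $\bv$, put $a_0:=0$ and $a_k:=a_{k-1}+\ell_k(\bv_k)$, write $\ell(\bv):=a_K$, and set
\begin{equation}\label{eq:clock}
e^{(r)}(\bv):=\sum_{k=1}^KQ_{k,\bv_k}\!\left(\frac{X_r(a_k)-X_r(a_{k-1})}{\sqrt{\ell_k(\bv_k)}}\right).
\end{equation}
For fixed $\bv$, the $K$ arguments are independent standard normal variables.
Thus \eqref{eq:clock} has \emph{exactly} the randomization distribution of $e(\bv)$.

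The $k$th term depends on the earlier stratum tables only through the integer $a_{k-1}$.
Dynamic programming therefore finds
\[
M_r(a,d):=\max\{|e^{(r)}(\bv)|:\bv\text{ compatible},\ \ell(\bv)=a,\ d(\bv)=d\}.
\]

\begin{algorithm}\label{alg}
Input: the data, $\alpha$, and $R$. Output: an interval $\Iclock$.
\begin{enumerate}
\item Tabulate the distribution of $e_k(\bu)$ for each $k$ and each compatible $\bu$.
\item For $r=1,\ldots,R$, draw $X_r$ and proceed as follows.
\begin{enumerate}
\item Start with the single state $(a,d)=(0,0)$, carrying the value $0$.
\item For $k=1,\ldots,K$, extend each current state $(a,d)$ by each compatible $\bu$.
The new state is $(a+\ell_k(\bu),d+d_k(\bu))$, and the corresponding term of \eqref{eq:clock} is added to the carried values.
At each new state, keep only the largest and smallest values.
\item At each final state, $M_r(a,d)$ is the larger absolute value of the two.
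\end{enumerate}
\item Accept $d$ if some final state $(a,d)$ has $\#\{r:M_r(a,d)\ge|\hat d-d|\}\ge j$.
Return the smallest interval containing the accepted values of $d/n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:clock}
\leavevmode
\begin{enumerate}[(a)]
\item For every stratified design, every true table, and every $R$, the interval $\Iclock$ covers the ATE with probability at least $1-\alpha$, over the allocation and the simulation.
\item Under (A1), Algorithm~\ref{alg} takes
\[
O\Big(Rn^2\sum_kn_k^3+\sum_kn_k^6\log n_k\Big)
\]
operations, counting each arithmetic step, normal draw, and evaluation of $\Phi$ as one.
\item Under (A1) and (A2), if $K\log^2n=o(\sqrt n)$ and $R\to\infty$ at any rate, then $|\Iclock|/|\Ifull|\to1$ in probability.
\end{enumerate}
\end{theorem}

By comparison, the algorithms of \citet{lss25} use $O(\prod_kn_k^3)$ tests in general and $O(n\prod_kn_k^2)$ for balanced strata.
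Normal approximation enters only the proof of (c).
The algorithm contains no error bound or continuity correction.

\section{Illustration}

\subsection{Matched pairs with no events}

In one example the limit of the canonical interval can be found exactly.
Take $K$ pairs in which every observed response is $0$, and hold $R$ fixed.
Let $\xi_{kr}=1$ if draw $r$ treats the first member of pair $k$, and $\xi_{kr}=-1$ otherwise.
A compatible stratum table either has $d_k=0$ and error $0$, or has $d_k=\pm1$ and error $\xi_{kr}$.
If $J$ is the set of pairs of the second kind, then $e^{(r)}=\sum_{k\in J}\xi_{kr}$, and $d$ can be any integer with $|d|\le|J|$ and the same parity as $|J|$.

Let $S_j$ be a sum of $j$ independent random signs.
Suppose $j$ of the draws have $|e^{(r)}|\ge t$, with signs $s_r$.
Summing over those draws gives
\[
jt\le\sum_{k=1}^K\Big(\sum_rs_r\xi_{kr}\Big)_+=K\big(\tfrac12\EE|S_j|+o_P(1)\big),
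\]
uniformly over the finitely many choices of draws and signs.
Conversely, $J=\{k:\sum_{r\le j}\xi_{kr}>0\}$ gives $e^{(r)}/K\to\EE|S_j|/(2j)$ for each $r\le j$, and $d=\pm\min_{r\le j}|e^{(r)}|$ is accepted.
So, as $K\to\infty$, the endpoints of $I_R$ converge in probability to
\[
\pm\frac{\EE|S_j|}{4j}.
\]
With $\alpha=0.05$ and $R=100$, the limit is $\pm3/32$, about $9.4$ percentage points on either side.
The endpoints of $\Ifull$ are asymptotically $\pm0.98/\sqrt K$.

\subsection{A few large strata}

For balanced strata and $\alpha=0.05$, Proposition~\ref{prop:cpt} gives the following thresholds for CPT.
\begin{center}
\begin{tabular}{lcccc}\hline
$K$ & 2 & 3 & 5 & 10\\
$\exp\{\chi^2_{2K}(0.05)/2\}$, rounded & 115 & 542 & $9.4\times10^3$ & $6.6\times10^6$\\\hline
\end{tabular}
\end{center}
With $R=100$ and two balanced strata, the CPT interval has width at least $1/2$ at every sample size.\footnote{%
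Row 5 of Table 1 in \citet{lss25} has two balanced strata and reports a mean CPT width of $0.35$.
The software therefore appears to differ from the printed definition.
Our statements concern the methods as defined.}

\section{Extensions and Open Questions}

\subsection{Other maximized Monte Carlo tests}

Lemma~\ref{lem:select}, which drives Theorem~\ref{thm:order}(a), does not use binary outcomes or permutations.
Consider a test based on the absolute value of a sum of independent stratum statistics, with a separate nuisance parameter in each stratum.
Suppose stratum $k$ has two null distributions whose standard deviations differ by at least $cs_k$ and whose fourth moments are at most $Cs_k^4$.
Suppose also that $R=o\{(\sum_ks_k)^2/\sum_ks_k^2\}$.
The lemma shows that, under any stratumwise simulation, the maximized Monte Carlo $P$-value tends to $1$ in probability whenever the observed statistic is $o(\sum_ks_k/\sqrt R)$.

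\subsection{Many small strata}

Theorem~\ref{thm:clock}(c) does not cover designs with $K$ of order $\sqrt n$ or more, although parts (a) and (b) do.
For those designs, some coupling still needs few draws.
Apply the upper quantile function of $|e(\bv)|$ to uniform variables $U_1,\ldots,U_R$ shared by all tables.
A table is then accepted exactly when its full-randomization $P$-value exceeds the order statistic $U_{(j)}$, which tends to $\alpha$ as $R\to\infty$ regardless of $K$.
But this coupling requires the distribution that simulation was meant to replace, and it does not simplify the search over tables.
We do not know whether a variant of \eqref{eq:clock} is efficient for all $K$.

\section{Conclusions}

A Monte Carlo permutation interval has its nominal coverage for every $R$, but its width depends on $R$ through the number of strata.
Under (A1) and (A2), with every stratum of size $o(n)$, the canonical scheme is asymptotically costless exactly when $R$ is much larger than $\kappa$.
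Variance reduction within strata does not change the order of the loss when $R$ is much smaller than $\kappa$.

The joint distribution of the draws across tables can instead be chosen to help the search.
Under (A1), (A2), and $K\log^2n=o(\sqrt n)$, a shared clock gives finite-sample coverage, polynomial running time, and the asymptotic width of full-randomization SPT together.
We have not optimized the constants or the exponents in the running time, and we have not studied Algorithm~\ref{alg} numerically.

\newpage
\appendix

\section{Compatible Tables and Their Variances}

In the appendices, $c$ and $C$ are positive constants that may change from line to line.
Unless stated otherwise, they depend only on $\alpha$ and $\eta$.
A \emph{ramp from $s$ to $t$} is the function that is $0$ for $|x|\le s$, is $1$ for $|x|\ge t$, and is linear in $|x|$ in between.
Put
\[
\Delta:=\frac1{\sqrt R}\sum_k\sqrt{n_k}=\sqrt{\kappa n/R},\qquad
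d_k^+:=n_{k11}+n_{k00},\qquad d_k^-:=d_k^+-n_k,
\]
and $d^\pm:=\sum_kd_k^\pm$.

\begin{lemma}\label{lem:basic}
Assume (A1).
\begin{enumerate}[(a)]
\item For every $\bu$, $\EE e_k(\bu)^4\le Cn_k^2$ and $\sigma_k^2(\bu)\le Cn_k$.
\item The compatible values of $d_k$ are the integers in $[d_k^-,d_k^+]$.
If $\bu$ is compatible and $d'$ is such an integer, some compatible $\bu'$ has $d_k(\bu')=d'$ and
$|\sigma_k^2(\bu')-\sigma_k^2(\bu)|\le C|d'-d_k(\bu)|$.
\item $\hat d_k-d_k^-\ge\eta(n_k+\hat d_k)$ and $d_k^+-\hat d_k\ge\eta(n_k-\hat d_k)$.
Under (A2), therefore, $\hat d-d^-$ and $d^+-\hat d$ are at least $\eta^2n$.
\item Every stratum has compatible tables $\bu,\bu'$ with $|\sigma_k(\bu)-\sigma_k(\bu')|\ge c\sqrt{n_k}$.
\item Under (A2), $cn\le\sigma_*^2\le Cn$ for all sufficiently large $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The scores $\theta_i$ lie in $[0,2/\eta]$.
Apply the tail inequality of \citet{hoeffding63}, which also holds for sampling without replacement.

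(b) Given the data, the effect on a treated success or a control failure is $0$ or $1$, and the effect on any other subject is $-1$ or $0$.
Changing one unobserved outcome changes $d_k$ by one.
It changes one score, and hence changes \eqref{eq:var} by at most $C$.

(c) Since $n_k+\hat d_k=n_{k11}/\pi_k+n_{k00}/(1-\pi_k)$,
\[
\hat d_k-d_k^-=(1-\pi_k)\frac{n_{k11}}{\pi_k}+\pi_k\frac{n_{k00}}{1-\pi_k}\ge\eta(n_k+\hat d_k).
\]
Exchanging successes and failures gives the other inequality.

(d) Set the unobserved outcomes of all treated subjects to $a$ and those of all controls to $b$, and call the resulting variance $V_{ab}$.
In \eqref{eq:var}, write $\sum_{i<l}(\theta_i-\theta_l)^2=n_k\sum_i\theta_i^2-(\sum_i\theta_i)^2$.
The first term is a function of $a$ plus a function of $b$.
Hence
\[
|V_{11}-V_{10}-V_{01}+V_{00}|
=\frac{2\pi_k(1-\pi_k)}{n_k-1}\cdot\frac{m_k}{1-\pi_k}\cdot\frac{n_k-m_k}{\pi_k}
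\ge2\pi_k(1-\pi_k)n_k.
\]
Two of the four variances differ by at least $cn_k$, and (a) converts this into the claim.

(e) Let $\lambda:=(\hat d-d^-)/n\in[\eta^2,1-\eta^2]$.
Give each subject, independently, the larger of its two possible effects with probability $\lambda$.
The random table $\bv$ has $\EE|d(\bv)-\hat d|\le\sqrt n$.
Its scores are independent, each with variance at least $\lambda(1-\lambda)$, so $\EE\sigma^2(\bv)\ge cn$ by \eqref{eq:var}.
By (b), $\sigma_*^2\ge\sigma^2(\bv)-C(|d(\bv)-\hat d|+1)$.
Taking expectations gives the lower bound, and (a) gives the upper bound.
\end{proof}

The next lemma is used for every interval that we show to be asymptotically efficient.

\begin{lemma}\label{lem:ends}
Assume (A1) and (A2).
Attach to each compatible $\bv$ a possibly random probability measure $P_{\bv}$ on $[0,\infty)$.
Suppose $\bv$ is accepted when $P_{\bv}[\,|\hat d-d(\bv)|,\infty)>\alpha_n$ and rejected when that probability is below $\alpha_n$, where $\alpha_n\to\alpha$.
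Suppose that for every bounded Lipschitz function $f$,
\begin{equation}\label{eq:unif}
\max_{\bv}\Big|\int f(x/\sqrt n)\,P_{\bv}(dx)-\EE f\big(\sigma(\bv)|G|/\sqrt n\big)\Big|\to0
\end{equation}
in probability.
Then the largest and smallest accepted values of $d(\bv)$ are $\hat d\pm(z+o_P(1))\sigma_*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(e), we may pass to a subsequence along which $\sigma_*/\sqrt n\to s>0$.
Fix $\varepsilon\in(0,z/3)$.
Each assertion below holds with probability tending to one.

Every table has $\sigma(\bv)\le C\sqrt n$.
Applying \eqref{eq:unif} to a ramp from $t/2$ to $t$, for a large constant $t$, shows that all tables with $|d(\bv)-\hat d|\ge t\sqrt n$ are rejected.
The other tables have $\sigma^2(\bv)\le\sigma_*^2+O(\sqrt n)$ by Lemma~\ref{lem:basic}(b).
A ramp from $(z+\varepsilon)s$ to $(z+2\varepsilon)s$ shows that they too are rejected if $|d(\bv)-\hat d|\ge(z+2\varepsilon)s\sqrt n$.

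By Lemma~\ref{lem:basic}(b,c), we can modify $\bv^*$ to get two tables with $d(\bv)$ within one of $\hat d\pm(z-3\varepsilon)s\sqrt n$ and $\sigma^2(\bv)=\sigma_*^2+O(\sqrt n)$.
A ramp from $(z-2\varepsilon)s$ to $(z-\varepsilon)s$ shows that both are accepted.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $P_{\bv}$ be the distribution of $|e(\bv)|$.
If $\max_kn_k=o(n)$, then
\[
n^{-2}\sum_k\EE e_k(\bv_k)^4\le C\max_kn_k/n\to0
\]
uniformly in $\bv$.
Lyapunov's theorem applies to every sequence of tables along which $\sigma^2(\bv)/n$ converges, which gives \eqref{eq:unif}.
If $K\log^2n=o(\sqrt n)$, then \eqref{eq:unif} follows from \eqref{eq:strong} in Appendix~\ref{app:clock}.
Now use Lemma~\ref{lem:ends}.
\end{proof}

\section{The Cost of Stratumwise Simulation}

\subsection{Upper bounds}

\begin{lemma}\label{lem:dev}
Assume (A1).
For the canonical scheme and every $L$-Lipschitz function $f$,
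\[
\EE\max_{\bv}\Big|\frac1R\sum_{r=1}^Rf(e^{(r)}(\bv))-\EE f(e(\bv))\Big|\le\frac{32L\Delta}{\eta}.
\]
\end{lemma}

\begin{proof}
Let $W_{kri}$ indicate whether draw $r$ treats position $i$ of stratum $k$, and let $S_{kr}(t):=\sum_{i\le t}(W_{kri}-\pi_k)$.
If $t_1\le t_2\le t_3$ are the first three cumulative counts of $\bu$, then
\[
e_{kr}(\bu)=\frac{S_{kr}(t_2)}{\pi_k}+\frac{S_{kr}(t_1)+S_{kr}(t_3)-S_{kr}(t_2)}{1-\pi_k}.
\]
Fix signs $\xi_r$ and put $S(t):=\sum_r\xi_rS_{kr}(t)$.
The process $S(t)/(n_k-t)$, $0\le t<n_k$, is a martingale.
With $h:=\lfloor n_k/2\rfloor$, Doob's inequality gives
\[
\EE\max_{t\le h}S(t)^2\le16\,\EE S(h)^2\le2Rn_k.
\]
Reversing the order of the positions gives the same bound for $t>h$.
Therefore
\begin{equation}\label{eq:doob}
\EE\max_{\bu}\Big|\sum_r\xi_re_{kr}(\bu)\Big|\le\frac8\eta\sqrt{Rn_k}.
\end{equation}
Now let the signs be independent and uniform.
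Symmetrization and the contraction inequality \citep[Theorem~4.12]{lt91} bound the expectation in the lemma by
$4LR^{-1}\EE\max_{\bv}|\sum_r\xi_re^{(r)}(\bv)|$.
Sum \eqref{eq:doob} over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(b)]
Let $f$ be the ramp from $t/2$ to $t$.
An accepted table with $|d(\bv)-\hat d|\ge t$ has $R^{-1}\sum_rf(e^{(r)}(\bv))\ge j/R\ge\alpha/2$.
If $t\ge C\sqrt n$, Chebyshev's inequality gives $\EE f(e(\bv))\le\alpha/4$ for all $\bv$.
By Lemma~\ref{lem:dev} and Markov's inequality, the chance that such a table exists is at most $C\Delta/t$.
Take $t=C(\sqrt n+\Delta/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Here $\Delta=o(\sqrt n)$ and $j/R\to\alpha$.
Lemma~\ref{lem:dev} and the proof of Proposition~\ref{prop:full} give \eqref{eq:unif} for the empirical distribution of $|e^{(1)}(\bv)|,\ldots,|e^{(R)}(\bv)|$.
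Apply Lemma~\ref{lem:ends}.
\end{proof}

\subsection{The lower bound when there are few draws}

We choose between two candidates in each stratum according to how well their difference aligns with a random direction.
The direction is common to all strata, so the choices reinforce one another.
Making it random defeats any cancellation built into the draws.

\begin{lemma}\label{lem:select}
Let $(T_{kr}(0),T_{kr}(1))_{r=1}^R$ be a finite collection of random arrays, independent over $k$, and put $D_{kr}:=T_{kr}(1)-T_{kr}(0)$.
Suppose there are positive numbers $a$, $A$, and $s_k$ such that, for all $k$, $r$, and $i\in\{0,1\}$,
\[
\EE D_{kr}^2\ge as_k^2,\qquad\EE T_{kr}(i)^4\le As_k^4.
\]
Let $\Gamma:=\sum_ks_k/\sqrt R$.
There are random $x_k\in\{0,1\}$, determined by the arrays and independent auxiliary variables, with the following property.
For each $\varepsilon>0$ there is $c_1=c_1(a,A,\varepsilon)>0$ such that, for every $r$,
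\[
\PP\Big\{\Big|\sum_kT_{kr}(x_k)\Big|\le c_1\Gamma\Big\}\le\varepsilon+\frac{2\sqrt A\sum_ks_k^2}{c_1^2\Gamma^2}.
\]
\end{lemma}

\begin{proof}
Let $g=(g_1,\ldots,g_R)$ and $(h_k)$ consist of independent standard normal variables.
Set
\[
Y_k:=\frac1{s_k\sqrt R}\sum_{l=1}^Rg_lD_{kl},\qquad x_k:=\mathbf 1\{h_k\le Y_k\}.
\]
Fix $r$.
Given $g$, the terms $T_{kr}(x_k)$ are independent.
Their sum has conditional variance at most $2\sqrt A\sum_ks_k^2$ and conditional mean
\[
\mu(g)=\sum_k\EE T_{kr}(0)+\sum_k\EE[D_{kr}\Phi(Y_k)\mid g].
\]
By Chebyshev's inequality, it suffices to show $\PP\{|\mu(g)|\le2c_1\Gamma\}\le\varepsilon$.

Let $N:=\sum_k\EE D_{kr}^2/s_k\ge a\sum_ks_k$.
For variables $F_k$, define the weighted average
$\langle F\rangle:=N^{-1}\sum_k\EE[D_{kr}^2F_k\mid g]/s_k$.
Differentiating and using Jensen's inequality,
\[
\frac{\partial\mu}{\partial g_r}=\frac N{\sqrt R}\langle\phi(Y)\rangle\ge a\Gamma\phi(0)\exp(-\langle Y^2\rangle/2).
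\]
Let $Y_k'$ be $Y_k$ without its $r$th term, let $H:=\langle Y'^2\rangle$, and let $B:=16A/a$.
The variable $H$ does not depend on $g_r$.
Since $\EE D_{kr}^2D_{kl}^2\le16As_k^4$ for every $l$,
\[
\EE H\le B,\qquad\langle Y^2\rangle\le2H+2Bg_r^2.
\]
So wherever $H\le M$ and $g_r^2\le M$, the derivative is at least $\lambda\Gamma$, with $\lambda:=a\phi(0)e^{-(1+B)M}$.
On $\{H\le M\}$, the values of $g_r\in[-\sqrt M,\sqrt M]$ with $|\mu(g)|\le2c_1\Gamma$ therefore form an interval of length at most $4c_1/\lambda$.
Hence
\[
\PP\{|\mu(g)|\le2c_1\Gamma\}\le\frac{B+1}M+\frac{4c_1}\lambda.
\]
Take $M=2(B+1)/\varepsilon$ and $c_1=\lambda\varepsilon/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}(a)]
We apply Lemma~\ref{lem:select} to some strata and use the others to set the ATE.

Let $\gamma:=\eta^2/2$.
List the strata in increasing order of size, and let $\cK$ be the longest initial segment with at most $\gamma n$ subjects.
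The ratio $\sqrt{n_k}/n_k$ is nonincreasing along the list.
So $\cK$ and the next stratum together account for at least a fraction $\gamma$ of $\sum_k\sqrt{n_k}$.
One stratum accounts for at most a fraction $\kappa^{-1/2}$.
Thus, if $\rho_0\ge4/\gamma^2$,
\[
\Gamma:=\frac1{\sqrt R}\sum_{k\in\cK}\sqrt{n_k}\ge\frac{\gamma\Delta}2.
\]

For $k\in\cK$, let $T_{kr}(0)$ and $T_{kr}(1)$ be the simulated errors of the two tables in Lemma~\ref{lem:basic}(d).
By the triangle inequality in $L^2$, $\EE D_{kr}^2\ge cn_k$, however those errors are coupled.
Lemma~\ref{lem:select} therefore applies with $s_k=\sqrt{n_k}$.
Use it with $\varepsilon_1:=(1-\alpha)\varepsilon/4$ in place of $\varepsilon$ to select the tables in $\cK$.
Put $c_2:=\min(c_1\gamma/8,\gamma/2)$, so that $c_1\Gamma\ge4c_2\Delta$.

Let $d'$ be $\lceil\hat d+c_2\Delta\rceil$ or $\lfloor\hat d-c_2\Delta\rfloor$.
We have $\sqrt{\rho_0}\le\Delta\le n$, so for large $\rho_0$,
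\[
|d'-\hat d|\le2c_2\Delta\le\gamma n.
\]
By Lemma~\ref{lem:basic}(c), $d'\in[d^-+\gamma n,\,d^+-\gamma n]$.
Whatever was selected in $\cK$, we can therefore complete it to a compatible table $\bv$ with $d(\bv)=d'$.
Do so by a fixed rule that looks only at $(x_k)$.
The arrays outside $\cK$ are independent of $(x_k)$, so their contribution to $e^{(r)}(\bv)$ has mean zero and variance at most $Cn$.
Since $n/\Delta^2\le1/\rho_0$, for every $r$,
\[
\PP\{|e^{(r)}(\bv)|<2c_2\Delta\}\le\varepsilon_1+\frac C{c_2^2\rho_0}\le2\varepsilon_1
\]
once $\rho_0$ is large enough.

Rejecting $\bv$ requires at least $R+1-j\ge(1-\alpha)R$ of these events.
By Markov's inequality, that has probability at most $2\varepsilon_1/(1-\alpha)=\varepsilon/2$.
Add the bounds for the two values of $d'$.
\end{proof}

\subsection{The lower bound at the threshold}

When $\kappa/R$ is a small constant, the construction above may lose more by abandoning the table of largest variance than it gains by following the draws.
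We therefore start at $\bv^*$ and change only the rare strata in which the gain is exceptionally large.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(b)]
If $\rho=\infty$, Theorem~\ref{thm:order}(a) and Proposition~\ref{prop:full} show that $|I_R|/|\Ifull|\to\infty$ in probability.
Let $\rho<\infty$.
Since $\kappa\ge n/\max_kn_k\to\infty$, we have $R\to\infty$ and $j/R\to\alpha$.

Fix a large number $t$, to be chosen in Step~5.
Let $q$ be the probability that a $N(0,2)$ variable exceeds $t$, and let $\beta$ be its density at $t$.
Mills' inequality gives $\beta\ge tq/2$.
In this proof, constants may depend on $\rho$ but not on $t$, and $o(1)$ terms are for fixed $t$.

\begin{enumerate}
\item \emph{Divide the strata into three groups.}\\
There is a partition $\cK_1,\cK_2,\cK_3$ with the following properties for large $n$:
\begin{itemize}
\item under $\bv^*$, each group contributes $(1/3+o(1))\sigma_*^2$ to the variance;
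\item $\cK_2$ accounts for at least a quarter of $\sum_k\sqrt{n_k}$;
\item the sums over $\cK_3$ of $d_k^+-d_k(\bv_k^*)$ and of $d_k(\bv_k^*)-d_k^-$ are both at least $\eta^2n/4$.
\end{itemize}
Indeed, assign each stratum to a group independently and uniformly.
The properties hold with probability tending to one by Lemma~\ref{lem:basic} and Chebyshev's inequality, because $\sum_kn_k^2=o(n^2)$ and $\kappa\to\infty$.
Fix such a partition.

\item \emph{Choose tables in the first two groups.}\\
Keep $\bv_k^*$ for $k\in\cK_1$.
Let $A_r$ be the contribution of $\cK_1$ to draw $r$, and let $\xi_r\in\{-1,1\}$ be its sign, with $\xi_r=1$ at zero.

For $k\in\cK_2$, Lemma~\ref{lem:basic}(d) provides a compatible $\bu_k$ with $|\sigma_k(\bu_k)-\sigma_k(\bv_k^*)|\ge c\sqrt{n_k}$.
The variables $D_{kr}:=e_{kr}(\bu_k)-e_{kr}(\bv_k^*)$ are independent and identically distributed over $r$.
They have mean zero, a variance $s_k^2$ between $cn_k$ and $Cn_k$, and fourth moment at most $Cs_k^4$.
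With independent standard normal $h_k$, set
\[
Y_k:=\frac1{s_k\sqrt R}\sum_r\xi_rD_{kr},\qquad x_k:=\mathbf 1\{Y_k+h_k>t\}.
\]
Use $\bu_k$ if $x_k=1$ and $\bv_k^*$ otherwise.
Let $B_r$ be the resulting contribution of $\cK_2$ to draw $r$.

\item \emph{Find the empirical distribution of $(A_r,B_r)$.}\\
Condition on the arrays of $\cK_1$.
The strata of $\cK_2$ are then independent.
The estimates below are uniform in $k$, in the indices of the draws, and in the signs.

By the Berry--Esseen theorem, $Y_k$ is asymptotically standard normal, even with one or two terms omitted.
So $\EE x_k=q+o(1)$.
Let $Y_k'$ omit term $r$.
Expanding $\Phi(Y_k-t)$ about $Y_k'-t$ gives
\[
\EE x_kD_{kr}=\frac{\xi_rs_k}{\sqrt R}\big(\EE\phi(Y_k'-t)+O(R^{-1/2})\big)
=\frac{\xi_rs_k}{\sqrt R}(\beta+o(1)).
\]
Thus $\EE B_r/\sigma_*=\xi_r\mu_n+o(1)$, where
\[
ctq\le\mu_n:=\frac\beta{\sigma_*\sqrt R}\sum_{k\in\cK_2}s_k\le C.
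\]

For $r\ne r'$, omitting terms $r$ and $r'$ from $Y_k$ changes $x_k$ with probability $O(R^{-1/2})$.
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic}(a), this changes the second moments and the cross moment of the selected errors in draws $r$ and $r'$ by $O(n_kR^{-1/4})$.
After the omission, the selection is independent of those two draws.
The means of the selected errors are $O(\sqrt{n_k/R})$, so their products are $o(n_k)$.
Hence $\operatorname{Cov}(B_r,B_{r'})=o(n)$ and $\operatorname{Var}(B_r)/\sigma_*^2=\nu_n+o(1)$, where
\[
\nu_n:=\sigma_*^{-2}\sum_{k\in\cK_2}\big[(1-q)\sigma_k^2(\bv_k^*)+q\sigma_k^2(\bu_k)\big]=\tfrac13+O(q)+o(1).
\]

It suffices to argue along subsequences on which $\mu_n\to\mu$ and $\nu_n\to\nu$.
The selected errors have fourth moments at most $Cn_k^2$.
By Lyapunov's theorem, $B_r/\sigma_*-\xi_r\mu$ and $B_{r'}/\sigma_*-\xi_{r'}\mu$ are asymptotically independent $N(0,\nu)$ variables.
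So the average over $r$ of any bounded Lipschitz function of $(A_r+B_r)/\sigma_*$ has conditional variance tending to zero.
The variables $A_r/\sigma_*$ are independent, identically distributed, and asymptotically $N(0,1/3)$.
Therefore the empirical distribution of $(A_r+B_r)/\sigma_*$ converges weakly, in probability, to the distribution of
\begin{equation}\label{eq:limit}
G/\sqrt3+\mu\operatorname{sign}(G)+\sqrt\nu\,G',
\end{equation}
where $G'$ is an independent copy of $G$.

\item \emph{Use the third group to set the ATE.}\\
Let $d'$ be $\lfloor\hat d+(z+q)\sigma_*\rfloor$ or $\lceil\hat d-(z+q)\sigma_*\rceil$.
To reach $d(\bv)=d'$, the total effect in $\cK_3$ must change by at most $\sum_kx_kn_k+O(\sqrt n)$.
By Chebyshev's inequality, this is at most $2qn$ with probability tending to one.
If $2q\le\eta^2/4$, Step~1 and Lemma~\ref{lem:basic}(b) allow the change, using a fixed rule that looks only at $(x_k)$.
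The variance of $\cK_3$ becomes $\omega\sigma_*^2$, with $\omega=1/3+O(q)+o(1)$.
For large $t$, $\omega\in[1/4,1/2]$.

Given everything outside $\cK_3$, the contributions of $\cK_3$ to the $R$ draws are independent and identically distributed.
After division by $\sigma_*$, their distribution function is uniformly within $o(1)$ of that of $N(0,\omega)$.
The fraction of draws with $|e^{(r)}(\bv)|\ge(z+q)\sigma_*$ is therefore
\[
\frac1R\sum_rf_\omega\Big(\frac{A_r+B_r}{\sigma_*}\Big)+o_P(1),\qquad
f_\omega(y):=\PP\{|y+\sqrt\omega\,G|\ge z+q\}.
\]
The functions $f_\omega$, $\omega\in[1/4,1/2]$, are continuous and form a compact set in the supremum norm.
So \eqref{eq:limit} applies uniformly in $\omega$, and the fraction equals $\Psi(\mu,\nu+\omega,z+q)+o_P(1)$, where
\[
\Psi(\mu,w,y):=\PP\Big\{\big|\,|G|/\sqrt3+\mu+\sqrt w\,G'\big|\ge y\Big\}.
\]

\item \emph{The gain exceeds the loss.}\\
The function $\Psi$ is continuously differentiable for $w,y>0$, is increasing in $\mu\ge0$, and has $\Psi(0,2/3,z)=\alpha$.
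If $\varphi$ is the $N(0,2/3)$ density, then
\[
\frac{\partial\Psi}{\partial\mu}(0,2/3,z)=\EE\big[\varphi(z-|G|/\sqrt3)-\varphi(z+|G|/\sqrt3)\big]>0.
\]
We have $\mu\ge ctq$ and, for large $n$, $|\nu+\omega-2/3|\le Cq$.
Also $tq\to0$ as $t\to\infty$.
Hence, for large $t$,
\[
\Psi(\mu,\nu+\omega,z+q)\ge\Psi(ctq,\nu+\omega,z+q)\ge\alpha+(c't-C')q,
\]
where $c',C'>0$ do not depend on $t$.
Choose $t$, depending only on $\alpha$, $\eta$, and $\rho$, so that also $c't-C'\ge1$.
Both values of $d'$ are then accepted with probability tending to one.
By Proposition~\ref{prop:full}, the theorem holds with $c=q/(2z)$.\qedhere
\end{enumerate}
\end{proof}

\subsection{The combined permutation test}

\begin{proof}[Proof of Proposition~\ref{prop:cpt}]
In a balanced stratum, $\hat d_k$ is an integer, and it is a compatible value by Lemma~\ref{lem:basic}(b,c).
The observed statistic is zero there, so $p_k(\hat d_k)=1$.
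Every compatible value has $p_k\ge1/(R+1)$.
Take $d_k=d_k^+$ in the $L$ largest strata and $d_k=\hat d_k$ in the others.
The combined statistic is at most $2L\log(R+1)$, so this vector is accepted.
The same holds with $d_k^-$.
The two totals differ by the number of subjects in the $L$ largest strata, which is at least $nL/K$.

The inequality in the proposition is equivalent to $L=0$.
In that case, one stratum with $p_k=1/(R+1)$ forces rejection.
So every accepted vector has $|d_k-\hat d_k|\le\max_{r,\bu}|e_{kr}(\bu)|$ for all $k$.
By \eqref{eq:doob}, applied to one draw at a time, the right side is $O_P(\sqrt{n_k})$ for fixed $R$.
For fixed $K$, the width is $O_P(n^{-1/2})$.
\end{proof}

\section{The Shared Clock}\label{app:clock}

We use the following moderate deviation theorem for permutation statistics \citep[Section~4.1]{cfs13}.
Let $(b_{il})$ be a square array with zero row and column sums and $|b_{il}|\le b$.
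Let $\Pi$ be a uniform random permutation, and let $T=\sum_ib_{i\Pi(i)}$ have variance $\sigma^2>0$.
Then, with an absolute constant $C$,
\begin{equation}\label{eq:cfs}
\Big|\frac{\PP(T\ge\sigma x)}{1-\Phi(x)}-1\Big|\le\frac{Cb(1+x^3)}\sigma
\qquad\text{for }0\le x\le(\sigma/b)^{1/3}.
\end{equation}
The error \eqref{eq:error} has this form with $b_{il}=(\theta_i-\bar\theta)(\mathbf 1\{l\le m_k\}-\pi_k)$ and $b=2/\eta$, where $\bar\theta$ is the mean score.
The passage from \eqref{eq:cfs} to a bound on quantiles is standard.
We include it because we need the bound for every table, including those with very small variance.

\begin{lemma}\label{lem:quant}
Under (A1), $|Q_{k,\bu}(g)-\sigma_k(\bu)g|\le C(1+g^4)$ for all $k$, $\bu$, and real $g$.
\end{lemma}

\begin{proof}
Drop the subscripts, and let $F$ be the distribution function of the error $e$.
Applying \eqref{eq:cfs} to $e$ and $-e$, and using Mills' inequality,
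\[
|F(\sigma x)-\Phi(x)|\le C_0(1+x^2)\phi(x)/\sigma\qquad\text{for }|x|<(\sigma/b)^{1/3}.
\]
Let $C_1:=28C_0$, and fix $\lambda>0$ with $\lambda^3<\min(1/C_1,1/b)$.

Suppose first that $1+|g|\le\lambda\sigma^{1/3}$.
Put $\delta:=C_1(1+g^2)/\sigma$, so that $\delta(1+|g|)\le1$.
For $x\in[g-\delta,g+\delta]$, the displayed bound applies, $1/3\le\phi(x)/\phi(g)\le3$, and $1+x^2\le3(1+g^2)$.
At $x=g\pm\delta$, therefore,
\[
|F(\sigma x)-\Phi(x)|\le9C_0(1+g^2)\phi(g)/\sigma<\delta\phi(g)/3\le|\Phi(x)-\Phi(g)|.
\]
It follows that $F(\sigma(g-\delta))<\Phi(g)<F(\sigma(g+\delta))$.
Hence $|Q(g)-\sigma g|\le C_1(1+g^2)$.

Otherwise, $\sigma\le C(1+|g|)^3$.
The sum of $m_k$ scores drawn with replacement has variance at most $\sigma^2/\eta$.
By Theorem~4 of \citet{hoeffding63}, Bernstein's inequality for that sum also holds without replacement:
\[
\PP(|e|\ge y)\le2\exp\{-cy^2/(\sigma^2+y)\}.
\]
Since $-\log\Phi(-|g|)\le C(1+g^2)$, this gives $|Q(g)|\le C\{\sigma(1+|g|)+1+g^2\}$.
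Both $|Q(g)|$ and $\sigma|g|$ are then at most $C(1+g^4)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clock}]
\leavevmode
\begin{enumerate}
\item \emph{The interval has the stated coverage.}\\
The remaining terms of \eqref{eq:clock} depend on the earlier tables only through the current state.
By induction on $k$, Step~2 of the algorithm keeps the extreme partial sums at each state, so it computes $M_r$.

Let $\bv$ be the true table, which is always compatible.
The variables $\hat d-d(\bv),e^{(1)}(\bv),\ldots,e^{(R)}(\bv)$ are independent and identically distributed.
The chance that fewer than $j$ of the last $R$ are at least as large in absolute value as the first is at most $j/(R+1)\le\alpha$.
Outside that event, $d(\bv)$ is accepted, because $M_r(\ell(\bv),d(\bv))\ge|e^{(r)}(\bv)|$.

\item \emph{The running time is as stated.}\\
Stratum $k$ has $O(n_k^3)$ tables.
For each, the error is a function of the numbers of treated subjects of the four types, a multivariate hypergeometric vector with $O(n_k^3)$ values.
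Tabulating and sorting costs $O(n_k^6\log n_k)$ for the stratum.
By Lemma~\ref{lem:basic}(a), $\Lambda=O(n)$, so there are $O(n^2)$ states.
For each draw, stratum $k$ needs $O(n^2n_k^3)$ updates and $O(nn_k^3)$ evaluations of $Q_{k,\bu}$, each by binary search.

\item \emph{The width matches that of $\Ifull$.}\\
Let $g_r^*$ be the largest value of $|X_r(a')-X_r(a)|/\sqrt{a'-a}$ over integers $0\le a<a'\le\Lambda$.
It is the largest absolute value of $O(n^2)$ standard normal variables, so $\EE(g_r^*)^4\le C\log^2n$.
Since $|\sqrt{\ell_k(\bu)}-\sigma_k(\bu)|\le1$, Lemma~\ref{lem:quant} shows that the $k$th term of \eqref{eq:clock} is within $C(1+(g_r^*)^4)$ of $X_r(a_k)-X_r(a_{k-1})$.
These increments telescope.
Also $0\le\ell(\bv)-\sigma^2(\bv)\le K$.
Therefore
\begin{equation}\label{eq:strong}
\EE\max_{\bv}|e^{(r)}(\bv)-X_r(\ell(\bv))|\le CK\log^2n,\qquad
|\sqrt{\ell(\bv)}-\sigma(\bv)|\le\sqrt K.
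\end{equation}
Both bounds are $o(\sqrt n)$.
The first also bounds the expected maximum, over final states $(a,d)$, of $\big|M_r(a,d)-|X_r(a)|\big|$.

Let $f$ be a bounded $L$-Lipschitz function.
Symmetrization and contraction, as in Lemma~\ref{lem:dev}, followed by Doob's inequality, give
\[
\EE\max_{a\le\Lambda}\Big|\frac1R\sum_rf\Big(\frac{|X_r(a)|}{\sqrt n}\Big)-\EE f\Big(\frac{\sqrt a\,|G|}{\sqrt n}\Big)\Big|
\le8L\sqrt{\frac\Lambda{nR}}\to0.
\]
Together with \eqref{eq:strong}, this proves \eqref{eq:unif} when $P_{\bv}$ is the empirical distribution of $M_r(\ell(\bv),d(\bv))$, $r=1,\ldots,R$.
By Lemma~\ref{lem:ends}, the endpoints of $\Iclock$ are $\hat\tau\pm(z+o_P(1))\sigma_*/n$.
Proposition~\ref{prop:full} gives the same expansion for $\Ifull$.\qedhere
\end{enumerate}
\end{proof}

\end{document}
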